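# Pure Equilibria under Arbitrary Pricing in Analytic Games: A Converse for Potential and Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a game *price-proof* if it has a pure Nash equilibrium whenever a leader restricts each player to a finite menu and puts an arbitrary price on each action. Weighted potential games and supermodular games are price-proof. We prove a converse for two players with real-analytic, non-separable payoffs on connected open action sets: these are the only price-proof games, and menus of three actions suffice to test the property. For more players, with scalar actions and analytic payoffs satisfying explicit nondegeneracy conditions, a sign condition at one profile forces a price-proof game to have a weighted potential. One such condition is that five players are strategic substitutes and one polynomial in their cross derivatives is nonzero. Finally, we classify the price-proof interference networks with at least three links, positive gains and non-separable analytic utilities. These include the energy-efficient femtocell game.

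## I. Introduction

Interference pricing lets a base station influence links that it cannot control. To compare prices, the base station needs the links to have a resting point at every price it may try. Since transmit powers are quantized, existence theorems based on convexity do not provide one.

Wang, Kwasinski and Han [1] meet this difficulty in a two-tier femtocell network. They show that the follower game is supermodular under a condition on the SINR, and they turn to mixed strategies for discrete powers. Their convergence argument sets the payment aside because it depends only on the payer's own action. For an individual game such a term is not harmless: large bonuses give any finite game dominant strategies, and a price can cancel the bonuses. This raises the question studied here. Which games keep a pure equilibrium under every quantization and every payment?

### A. Related Work

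Two classical families have this property: supermodular games [2] and weighted potential games [3]. Both are standard tools in power control [4], [5]. For strategic substitutes, existence is known when each player reacts monotonically to a suitable scalar aggregate [6]–[9].

Converse results are known for particular models, including weighted congestion games [10], cost sharing [11] and resource graph games [12]. Neary [13] identifies the graphs on which all binary-action games of substitutes have pure equilibria. These works let the interaction between the players vary over a class. Here the interaction is fixed and only menus and private costs vary. Echenique [14] studies when a single game can be ordered to have complementarities. Our orders must serve for all prices at once.

We borrow three tools: supporting prices for assignments [15], a six-move cycle of the kind used by Ewerhart [16] to test for ordinal potentials, and the pentad of factor analysis [17].

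### B. Pure Equilibria under Pricing

Theorem 1 shows that the two classical families exhaust the analytic two-player price-proof games, apart from the trivial separable case. Theorem 2 treats many players whose interaction does not pass through aggregates. Theorem 3 treats interference networks, where it does.

Linearization cannot prove these results, because it allows the weights of a potential to vary from point to point. The main new step inserts two very short moves into a cycle of long ones. The long moves then determine the weights near the short ones, and the weights must be constant.

## II. Problem Formulation

### A. Network Model

Follower $k\in\{1,\dots,K\}$ chooses $x_k\in X_k$ and receives $u_k(x)$. In an *interference network*, each $X_k$ is an open interval and

$$u_k=\psi_k(x_k,I_k),\qquad I_k=n_k+\sum_{j\ne k}g_{kj}x_j,\qquad g_{kj}>0. \tag{1}$$

In [1], $x_k$ is a transmit power, $x_k/I_k$ is the SINR, and $p_a>0$ is the circuit power. With unit bandwidth, the utility is

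$$\psi_k=\frac{\log(1+x_k/I_k)}{x_k+p_a}. \tag{2}$$

Theorems 1 and 2 do not assume (1). For scalar actions we write $F_i=\partial_iu_i$ and $a_{ij}=\partial_jF_i$ for $j\ne i$. "Analytic" means real-analytic.

### B. Price-Proof Games

**Definition 1.** A game is *price-proof* if, for all finite nonempty menus $M_k\subset X_k$ and all tariffs $t_k:M_k\to\mathbb R$, the game with payoffs $u_k(x)-t_k(x_k)$ has a pure Nash equilibrium (NE).

Tariffs need not be linear. They may also represent private costs unknown to the designer.

**Definition 2.** A game is a *weighted potential game* if there are constants $\mu_k>0$ and a function $P$ such that $\mu_ku_k-P$ is independent of $x_k$ for each $k$. It is *supermodular* if the action sets can be totally ordered so that each $u_k$ has increasing differences in $(x_k,x_j)$ for all $j\neq k$.

Both properties survive menus and tariffs, so both imply price-proofness [2], [3].

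**Proposition 1.** *Let a game be price-proof.*

1. *It remains so when the actions of some players are frozen.*
2. *If its payoffs are continuous, it has a pure NE for all compact Euclidean menus and continuous tariffs.*
3. *If the $X_k$ are open intervals and the payoffs are smooth, then at each $x$ the tangent game on $\mathbb R^K$, with payoffs $y_i\sum_{j\ne i}a_{ij}(x)y_j$, is price-proof. In particular, $a_{ij}a_{ji}\ge0$.*

*Proof.* For 1, use singleton menus. For 2, take a limit point of equilibria on finer and finer finite menus. For 3, the tangent payoff is the limit of

$$\epsilon^{-2}\big[u_i(x+\epsilon y)-u_i(x_i+\epsilon y_i,x_{-i})-u_i(x_i,x_{-i}+\epsilon y_{-i})+u_i(x)\big].$$

The subtracted terms are a tariff and a term that player $i$ cannot affect. The absence of a pure NE in a finite game survives small perturbations, so the limit is price-proof. If $a_{ij}a_{ji}<0$, the menus $\{\pm1\}$ give matching pennies. ∎

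## III. Follower Game Analysis

### A. Two Followers

A function of $(x,y)$ is *separable* if it has the form $f(x)+g(y)$. A player with a separable payoff always has a dominant action, so such a two-player game is trivially price-proof.

**Theorem 1.** *Let $X$ and $Y$ be connected open subsets of Euclidean spaces. Let the two payoffs be analytic on $X\times Y$ and not separable. The following are equivalent.*

1. *The game is price-proof.*
2. *A pure NE exists for all tariffs on all menus of at most three actions.*
3. *The game is a weighted potential game or is supermodular.*

*Proof.* See Appendix A. ∎

The theorem assumes no order, monotonicity or genericity. The orders are constructed in the proof.

### B. Many Followers without Aggregation

Let $K\ge3$, let the $X_k$ be open intervals, and let the payoffs be analytic. We call the game *nondegenerate* if the following hold for all distinct indices.

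- **(N1)** $a_{ij}\,\partial_ia_{ik}-a_{ik}\,\partial_ia_{ij}\not\equiv0$.
- **(N2)** The products $a_{ij}a_{kl}$, $a_{jk}a_{il}$, $a_{ki}a_{jl}$ are linearly independent as functions of $(x_i,x_j,x_k)$, for some values of the other actions.

Condition (N1) says that player $i$ does not see $j$ and $k$ through one aggregate. Condition (N2) is empty for $K=3$.

A triple $(i,j,k)$ is *frustrated* at a profile if $a_{ij}a_{jk}a_{ki}<0$ there. Its three *curvatures* are $a_{jk}\,\partial_i\log|a_{ij}/a_{ik}|$ and the two cyclic shifts of this expression. The *pentad* of players $1,\dots,5$ is

$$\sum_{\sigma\in S_5}\operatorname{sgn}(\sigma)\,a_{\sigma_1\sigma_2}a_{\sigma_2\sigma_3}a_{\sigma_3\sigma_4}a_{\sigma_4\sigma_5}a_{\sigma_5\sigma_1}.$$

**Theorem 2.** *Consider a nondegenerate analytic game with $K\ge3$ players and scalar actions. Suppose that at some profile one of the following holds.*

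- *(a) Some frustrated triple has two curvatures of strictly opposite signs.*
- *(b) Some five players have all mutual $a_{ij}<0$ and a nonzero pentad.*

*Then the game is price-proof if and only if it is a weighted potential game.*

*Proof.* See Appendix B. ∎

*Remark 1.* The nondegeneracy conditions are generic even among potential games. For a common polynomial payoff of degree at least three, (N1), (N2) and the nonvanishing of the pentad fail only on a proper algebraic set of coefficients. For (N2), the payoff $-\sum_{m<n}x_mx_n+(x_i^2+x_j^2)x_l$ gives the independent products $1$, $1-2x_i$, $1-2x_j$.

*Remark 2.* Suppose that no $a_{ij}$ has a zero. A price-proof game without frustrated triples is then supermodular, after reversing some axes. So among such nondegenerate games, the dichotomy of Theorem 1 could fail only if there is a frustrated triple while (a) and (b) fail everywhere. We do not settle that case.

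### C. Interference Networks

Networks of the form (1) violate (N1) and need a separate statement. Put $q_k=\partial_x\partial_I\psi_k(x_k,I_k)$, regarded as a function of the profile.

**Theorem 3.** *Let $K\ge3$ in (1), with each $\psi_k$ analytic and $q_k\not\equiv0$. The game is price-proof if and only if one of the following holds.*

- *(a) All $q_k\ge0$ everywhere.*
- *(b) All $q_k\le0$ everywhere, and $g_{ij}g_{jk}g_{ki}=g_{ji}g_{kj}g_{ik}$ for all distinct $i,j,k$.*
- *(c) The game is a weighted potential game, and the gains have the common-receiver form $g_{kj}=r_kc_j$.*

*Proof.* See Appendix C. ∎

The sufficiency of these conditions is known [2], [3], [9]. The main point is that a change of sign in any $q_k$ leaves only case (c).

## IV. Examples

### A. The Energy-Efficient Femtocell Game

For (2), with positive powers and $n_k>0$,

$$q_k=\frac{x_k^2-p_aI_k}{I_k(I_k+x_k)^2(x_k+p_a)^2}.$$

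In a price-proof game no $q_k$ can vanish. Indeed, $q_1$ takes both signs near each of its zeros, so $q_1q_2\ge0$ forces $q_2$ to vanish there too. Raising $x_1$ then gives $q_1>0>q_2$.

Hence, for $K\ge3$, the game is price-proof in exactly two situations:

- every SINR is at least $p_a/x_k$ over the whole power range;
- every SINR is at most $p_a/x_k$ over the whole range, and the gains satisfy the equalities in (b).

For generic gains, the sufficient condition in [1, Theorem 1] is therefore also necessary for price-proofness.

### B. Two Actions Are Not Enough

For $e=(x,x')$ and $f=(y,y')$, write

$$\square A(e,f)=A(x',y')-A(x',y)-A(x,y')+A(x,y).$$

If $A$ is a payoff of a two-player supermodular game, then

$$\square A(e,f)\,\square A(e,f')\,\square A(e',f)\,\square A(e',f')\ge0. \tag{3}$$

Take the payoffs $A=\cos(x-y)$ and $B=A+\epsilon\cos3(x-y)$, with $0<\epsilon<1/27$. We have

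$$\square\cos m(x-y)=4\sin\tfrac{m(x'-x)}2\,\sin\tfrac{m(y'-y)}2\,\cos\tfrac{m(x+x'-y-y')}2 .$$

Since $|\sin3t|\le3|\sin t|$ and $|\cos3t|\le3|\cos t|$, it follows that $\square A\,\square B\ge0$. So every priced $2\times2$ subgame has a pure NE.

The game has no weighted potential. It also violates (3) for short pairs near $x=0,\pi/2$ and $y=\pm\pi/4$. Thus the number three in Theorem 1 is sharp.

## V. Conclusion

For two players with non-separable analytic payoffs, potentials and supermodularity are the only guarantees of a pure equilibrium under all menus and tariffs. For more players, we have proved the necessity of a potential under the hypotheses of Theorem 2, and a full classification for the networks of Theorem 3. The remaining many-player games, including those in Remark 2, are not classified here.

## Appendix A: Proof of Theorem 1

Only $2\Rightarrow3$ needs proof. Assume statement 2. Player 1 chooses $x$ and has payoff $A$, and player 2 chooses $y$ and has payoff $B$. An *assignment* is a bijection between $n$ actions of player 1 and $n$ actions of player 2. Its $A$-value is the sum of $A$ over its pairs.

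**Lemma 1.** *For $n\le3$, an assignment that uniquely maximizes the $A$-value also maximizes the $B$-value. In particular, $\square A\,\square B\ge0$.*

*Proof.* Call the assignment $\alpha$. Since $B$ is not separable, the $B$-values of two different assignments differ by a nonzero analytic function of the actions. By perturbation and continuity, we may assume that $B$ has a unique optimal assignment $\beta$.

Suppose $\beta\ne\alpha$, and delete their common pairs. What remains of each is still uniquely optimal. By assignment duality [15], there is a tariff under which the $\alpha$-partner of each $y$ is a best response to $y$. Applying this after slightly lowering the entries of $\alpha$ makes these best responses unique. Do the same for player 2 with $\beta$. A pure NE would now be a common pair, and none is left. ∎

**Lemma 2.** *Let $a,b$ be smooth near a point of the plane, with $a\ne0$. Suppose that $\iint_Rb=\Phi(\iint_Ra)$, with $\Phi$ smooth near $0$, for all small axis-parallel rectangles $R$ that have a corner at the point and lie in a fixed quadrant. Then $\nabla(b/a)=0$ at the point.*

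*Proof.* Put $c=\Phi'(0)$. For side lengths $s,t$ we have $\iint_R(b-ca)=O(s^2t^2)$. Dividing by $t$ and letting $t\to0$ shows that $b=ca$ along the horizontal side. The same holds along the vertical side. ∎

**Lemma 3.** *Let $X,Y$ be intervals, $a=A_{xy}$ and $b=B_{xy}$. Suppose that $h=A(x_0,\cdot)-A(x',\cdot)$ has a strict local maximum at $y_*$, and $a(x_0,y_*)\ne0$. Then the game is a weighted potential game.*

*Proof.* Reflecting $X$ if necessary, assume $a(x_0,y_*)>0$. Choose $y_0<y_*<z_0$ close to $y_*$ with

$$h(y_0)=h(z_0),\qquad h'(y_0)>0>h'(z_0).$$

For $z$ near $z_0$, set

$$G(x,y)=A(x,y)-A(x',y)-A(x,z)+A(x',z).$$

Near $(x_0,y_0)$ we have $G_x<0<G_y$.

Let $x_1=x_0-s$ and $y_1=y_0+t$ with small $s,t>0$. Put $G_{ij}=G(x_i,y_j)$. Let $J_A>0$ and $J_B$ be the integrals of $a$ and $b$ over $[x_1,x_0]\times[y_0,y_1]$. Up to a common constant, the six assignments of $\{x_0,x_1,x'\}$ to $\{y_0,y_1,z\}$ have $A$-values

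$$G_{11},\quad G_{01}+G_{10},\quad G_{00}+G_{11},\quad G_{00},\quad G_{01},\quad G_{10}.$$

The second minus the first equals $G_{00}+J_A$, and $G_{00}=h(y_0)-h(z)$.

Let $z(v)$ be the analytic solution of $h(z)=h(y_0)+v$ near $z_0$. At $z=z(J_A)$ the first two values are equal. They exceed the third because $G_{00}=-J_A<0$. They exceed the last three because $G_x<0<G_y$.

A small change of $z$ makes either of the first two uniquely optimal. By Lemma 1 and continuity, their $B$-values are equal at $z(J_A)$. This reads

$$J_B=-\big[B(x_0,y_0)-B(x',y_0)-B(x_0,z)+B(x',z)\big]_{z=z(J_A)}.$$

Lemma 2 gives $\nabla(b/a)(x_0,y_0)=0$.

The same argument applies to all nearby $(x_0,y_0)$, with $z_0$ adjusted by the implicit function theorem. So $b=ca$ on an open set, and hence everywhere. Lemma 1 and non-separability give $c>0$. ∎

**Lemma 4.** *Let $\xi,\eta$ be analytic on a connected open set, with $\xi$ nonconstant. If $(\xi(z)-\xi(z'))(\eta(z)-\eta(z'))\ge0$ for all $z,z'$, then $\eta$ is a function of $\xi$.*

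*Proof.* Suppose $\xi(z)=\xi(z')$ and $\eta(z)<\eta(z')$. Then $\xi$ is constant on the nonempty open set $\{\eta(z)<\eta<\eta(z')\}$, a contradiction. ∎

From now on, assume that the game has no weighted potential. We prove (3) and then construct the orders.

*Step 1: sign changes on intervals.* Let $X,Y$ be intervals. For $e=(x,x')$ put $h_e=A(x',\cdot)-A(x,\cdot)$. Let $E$ be the discrete set of $y$ with $a(\cdot,y)\equiv0$.

If $h_e'$ changes sign at $y$, then Lemma 3, applied to $h_e$ or $-h_e$, gives $a(x,y)=0$ or $a(x',y)=0$. For all but countably many $x$, the function $a(x,\cdot)$ has countably many zeros. For each such zero $y\notin E$, only countably many $x'$ satisfy $h_e'(y)=0$. The same holds with $x$ and $x'$ exchanged. By Fubini's theorem, for almost every $e$, all sign changes of $h'_e$ lie in $E$.

For $y\in E$, let $m$ be least with $\partial_y^ma(\cdot,y)\not\equiv0$. For almost every $e$, the function $h_e'$ vanishes at $y$ to order exactly $m$. So almost all the $h_e'$ change sign at the same points. By continuity,

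$$h_e'(y)\,h_{e'}'(y)\,h_e'(y')\,h_{e'}'(y')\ge0\quad\text{for all }e,e',y,y'. \tag{4}$$

The conclusion of Lemma 1 is symmetric in rows and columns. Hence (4) also holds for $A$ with the roles of $X$ and $Y$ exchanged.

*Step 2: inequality (3) on intervals.* Choose $x_*$ such that $\zeta=A_x(x_*,\cdot)$ is nonconstant. By the exchanged form of (4), Lemma 4 applies to $\zeta$ and one of $\pm A_x(x,\cdot)$, for each $x$. Integrating in $x$ gives $h_e=\hat h_e\circ\zeta$ for some function $\hat h_e$.

Shrinking $e'$ to $x_*$ in (4) shows that $h_e'\zeta'$ has one weak sign. Any compact interval of values of $\zeta$ is covered by the images of finitely many closed intervals on which $\zeta$ is strictly monotone. On all these images $\hat h_e$ is monotone in the same direction. So $\hat h_e$ is monotone. Since $\square A(e,f)=h_e(y')-h_e(y)$, inequality (3) follows.

*Step 3: arbitrary dimension.* By Lemma 1 and the absence of a potential, there are two rectangles at which the vectors $(\square A,\square B)$ are linearly independent.

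Any finite subset of a connected open set lies on a polynomial arc in that set: approximate a path uniformly and correct it by interpolation. Choose such arcs in $X$ and $Y$ through the actions of these two rectangles and the actions appearing in (3). The pulled-back game on intervals is analytic, has non-separable payoffs, satisfies statement 2, and has no weighted potential. Step 2 gives (3).

*Step 4: the orders.* Choose $e_0=(x_0,x_0')$ and $f_0=(y_0,y_0')$ with $\square A(e_0,f_0)>0$. Define the nonconstant functions

$$\xi(x)=A(x,y_0')-A(x,y_0),\qquad \eta(y)=A(x_0',y)-A(x_0,y).$$

By (3),

$$\square A(e,f)\,(\xi(x')-\xi(x))\,(\eta(y')-\eta(y))\ge0 .$$

The same holds for $B$, because $\square A\,\square B\ge0$ and $\square A\ne0$ on a dense set.

If $\xi(x)=\xi(x')$, Lemma 4 gives $\square A=\square B=0$ whenever $\eta(y)\ne\eta(y')$, and then for all $f$ by continuity. The symmetric statement holds for $\eta$. Order $X$ by $\xi$ and $Y$ by $\eta$, breaking ties arbitrarily. Both payoffs have increasing differences. ∎

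## Appendix B: Proof of Theorem 2

Assume that the game is price-proof. We work near a profile satisfying (a) or (b), moved slightly so that all $a_{ij}$ and all expressions in (N1) are nonzero. Players not mentioned are frozen at arbitrary nearby values. By analyticity, (N2) holds on any small neighborhood, for a dense set of values of the other actions.

Put $\rho_{ij}=a_{ij}/a_{ji}>0$. Call a triple *rigid* if $\rho_{ij}\rho_{jk}\rho_{ki}=1$ and these three ratios are independent of $x_i,x_j,x_k$. We first find one rigid frustrated triple, and then spread rigidity to all players.

### 1) Balanced boxes

For a frustrated triple $(1,2,3)$, reverse axes so that its six $a_{ij}$ are negative. Consider a small box $\prod[x_i,x_i']$ with sides $d_i>0$, and label its vertices by bit strings. Let $\theta_i$ be the total gain of player $i$ from its own two moves along

$$010\to110\to100\to101\to001\to011\to010 .$$

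The box is *balanced* if $\theta_1=\theta_2=\theta_3=0$.

**Lemma 5.** *The small balanced boxes with a prescribed vertex form a curve that leaves $d=0$ in a strictly positive direction. Moreover,*

$$\rho_{12}\rho_{23}\rho_{31}=1. \tag{5}$$

*This lemma does not use (N1) or (N2).*

*Proof.* Choose tariffs that split each $\theta_i$ equally between player $i$'s two moves. Since the actions are substitutes, every player then wants to leave $000$ and $111$. If the $\theta_i$ shared a strict sign, each of the other six vertices would have a profitable move forward or backward along the cycle. So they never share a strict sign.

The functions $\theta_i/d_i$ are analytic at $d=0$, and

$$\theta_1/d_1=a_{12}d_2-a_{13}d_3+O(|d|^2),$$

with cyclic analogues. Any two have independent differentials in $d$. If two vanished and the third did not, a perturbation would give all three the same sign. So the curve on which two vanish consists of balanced boxes. Its tangent at $0$ is positive and annihilates all three linear parts, which gives (5). ∎

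Define $\ell_1=\partial_1\log(a_{12}/a_{13})$ and

$$k_1(s)=F_1(s,x_2,x_3')-F_1(s,x_2',x_3),$$

and define $\ell_2,\ell_3,k_2,k_3$ cyclically. The curvatures have the signs of the $-\ell_i$. On a small balanced box,

$$\int_{x_1}^{x_1'}k_1=0,\qquad k_1'=d_2|a_{12}|\,\ell_1+O(|d|^2). \tag{6}$$

Whenever (5) holds on all triples of a set of players, there are positive functions $\mu_i$ with $S_{ij}=\mu_ia_{ij}$ symmetric. Differentiating $\mu_ia_{ij}=\mu_ja_{ji}$ in $x_k$ gives

$$S_{ij}\,\partial_k\log\rho_{ij}=\mu_i\,\partial_i\partial_j\partial_ku_i-\mu_j\,\partial_i\partial_j\partial_ku_j .$$

Summing cyclically,

$$S_{ij}\,\partial_k\log\rho_{ij}+S_{jk}\,\partial_i\log\rho_{jk}+S_{ki}\,\partial_j\log\rho_{ki}=0. \tag{7}$$

### 2) A rigid triple under (a)

**Lemma 6.** *A frustrated triple with two curvatures of opposite signs is rigid.*

*Proof.* We first show that $\ell_1\ell_2<0$ implies $\partial_1\rho_{12}=\partial_2\rho_{12}=0$. Reversing all three axes if necessary, assume $\ell_1>0>\ell_2$. Fix a small balanced box. By (6),

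$$F_1(101)>F_1(110),\qquad F_2(011)>F_2(110). \tag{8}$$

Keep the vertex $110$ fixed and let the sides vary slightly. Give players 1 and 2 the extra actions $x_1'-s$ and $x_2'-t$, both labeled $m$, with small $s,t>0$. Consider the cycle

$$010\to m10\to mm0\to1m0\to100\to101\to001\to011\to010 .$$

The three players' total gains are

$$\theta_1+J_1,\qquad\theta_2-J_2,\qquad\theta_3, \tag{9}$$

where $J_1$ and $J_2$ are the integrals of $-a_{12}$ and $-a_{21}$ over the $s\times t$ rectangle at $110$.

Suppose the numbers (9) share a strict sign. Choose tariffs so that each of the two short moves has an arbitrarily small net gain of that sign. Split the rest of each player's total equally between its two long moves. No profile on the cycle is then a NE. Each of the other ten profiles also has a profitable deviation:

- At $110$, player 1 moves to $m$. At $m00$, player 1 moves to $1$. At $0m0$, player 2 moves to $1$. These follow from substitutability and the near-indifference on the short moves.
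- At $m01$, player 1 moves to $1$. At $0m1$, player 2 moves to $1$. These follow from (8).
- At $000$ and at $111,m11,1m1,mm1$, player 3 switches, as in Lemma 5, since $s$ and $t$ are small.

So the numbers (9) never share a strict sign.

Take an analytic curve of boxes through the balanced one, with vertex $110$ fixed, on which $\theta_3=0$ and $\theta_1=-v$. Let $\Phi(v)$ be the value of $\theta_2$ on this curve. At $v=J_1$, two of the numbers (9) vanish. The perturbation argument of Lemma 5 makes the third vanish, so $J_2=\Phi(J_1)$. Lemma 2 gives $\partial_1\rho_{12}=\partial_2\rho_{12}=0$ at the vertex, which ranges over an open set.

The three $\ell_i$ are nonzero, so one of them, say $\ell_1$, differs in sign from both others. Then $\rho_{12}$ is independent of $x_1,x_2$, and $\rho_{13}$ is independent of $x_1,x_3$. By (5), $\rho_{23}$ is independent of $x_1$. Identity (7) becomes

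$$a_{12}\,\partial_3\log\rho_{12}=a_{13}\,\partial_2\log\rho_{13}.$$

Both logarithmic derivatives are independent of $x_1$, so both vanish by (N1). ∎

### 3) A rigid triple under (b)

**Lemma 7.** *Five players as in (b) contain a rigid triple.*

*Proof.* All ten triples are frustrated. By Lemma 6, we may assume that in each of them the three $\ell_i$ share a strict sign. By (5), the functions $\mu_i$ and the symmetric matrix $S$ exist. On the five-dimensional space of these players, put

$$\omega_i=\sum_{j\ne i}S_{ij}\,dx_j,\qquad \Omega_i=\omega_i\wedge dx_i=\mu_i\,dF_i\wedge dx_i .$$

Symmetry of $S$ gives $\sum_i\Omega_i=0$.

*Claim: a 2-form $\eta$ with $\eta\wedge\Omega_i=0$ for all $i$ is zero.*

Modulo $dx_i$, the form $\eta$ is divisible by $\omega_i$. So $\eta\wedge\eta\wedge dx_i=0$ for every $i$, and $\eta\wedge\eta=0$. If $\eta\neq0$, it is decomposable, and its plane contains a nonzero covector $b_i\,dx_i+c_i\omega_i$ for each $i$. There are two cases.

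- If all $c_i\ne0$, then $S$ has rank at most two after a suitable choice of its diagonal.
- If, say, $c_1=0$, the other four covectors are proportional modulo $dx_1$. This forces $S_{ij}=\pm s_is_j$ for distinct $i,j\ge2$, with one common sign. Off the diagonal, $S$ is then the limit as $\epsilon\to0$ of $\pm ss^T+\epsilon vv^T$, where $s_1=0$ and $v=(1/\epsilon,S_{12},\dots,S_{15})$.

The pentad vanishes on symmetric matrices of rank at most two [17]. Indeed, if $S_{ij}=v_i^TQv_j$ with $v_i\in\mathbb R^2$, the pentad is an alternating multilinear function of the five $2\times2$ matrices $v_iv_i^TQ$. But the pentad of $S$ is $\prod\mu_i$ times that of $(a_{ij})$, which is nonzero. This proves the claim.

Now consider the map $(\beta_i)\mapsto\sum\beta_i\wedge\Omega_i$, where each covector $\beta_i$ is taken modulo $dx_i$ and $\omega_i$. It maps a space of dimension 15 to one of dimension 10. By the claim it is onto, so its kernel has dimension 5.

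The kernel contains all tuples $(\beta,\dots,\beta)$. These form a space of dimension 5, since a nonzero covector dividing every $\Omega_i$ would contradict the claim. So they are the whole kernel.

Differentiating $\sum\Omega_i=0$ puts $(d\log\mu_i)$ in this kernel. Hence $d\Omega_i=\beta\wedge\Omega_i$ for a single analytic 1-form $\beta$. Differentiating again gives $d\beta\wedge\Omega_i=0$, so $d\beta=0$ by the claim.

After multiplying all $\mu_i$ by a common positive function, each $\Omega_i$ is closed. Locally, $\mu_i$ is then a function of $(x_i,F_i)$. Write $\mu_i=(\partial f_i/\partial F)(x_i,F_i)$. Then $\Omega_i=d(f_i\,dx_i)$, so there is a function $P$ with

$$\partial_iP=f_i(x_i,F_i).$$

Take a small balanced box of any triple, labeled $(1,2,3)$. The change of $P$ along player 1's two moves is $-\int\bar\mu k_1$, where $\bar\mu(s)$ is a divided difference of $f_1(s,\cdot)$. We have $\bar\mu'=\partial_1\mu_1+O(|d|)$. By (6), this change equals

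$$-\tfrac1{12}\,d_1^3d_2\,|a_{12}|\,\ell_1\,\partial_1\mu_1+O(|d|^5).$$

The three changes sum to zero, and the $\ell_i$ share a sign. Letting $d\to0$, we find that for every triple some strictly positive combination of its three numbers $\partial_i\mu_i$ vanishes.

Among five real numbers, three share a weak sign. Those three must be zero, and then so are the other two. Thus each $\mu_i$ is independent of $x_i$, and so is

$$\partial_j\mu_i=(\partial^2f_i/\partial F^2)\,a_{ij}.$$

By (N1), $\partial^2f_i/\partial F^2=0$. Hence the $\mu_i$ are constant in all five variables. ∎

### 4) Propagation

**Lemma 8.** *Let $(1,2,3)$ be rigid and frustrated, and let 4 be any other player. Then (5) holds on all triples of $\{1,2,3,4\}$, and all their ratios $\rho_{ij}$ are independent of $x_1,\dots,x_4$. Moreover, player 4 forms a frustrated triple with two of the others.*

*Proof.* Each pair lies in two of the four triples, so an even number of them are frustrated. Relabel so that $(1,2,4)$ is frustrated.

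*Step 1: identity (5).* If all four triples are frustrated, apply Lemma 5. Otherwise, reverse axes and scale the rows of the tangent game to obtain a matrix $(w_{ij})$ such that:

- $w_{12}=w_{21}<0$, and all other off-diagonal entries are positive;
- the matrix is symmetric except possibly at $(3,4)$.

By (N2) and the rigidity of $(1,2,3)$, we have $w_{13}w_{24}\ne w_{14}w_{23}$ on a dense set of profiles. Suppose $w_{34}\ne w_{43}$ at such a profile. For $c>\sqrt{w_{34}w_{43}}$ and $i,j\in\{1,2\}$, with $w_{ii}=0$, put

$$\tilde w_{ij}=w_{ij}+(w_{i3},w_{i4})\begin{pmatrix}c&-w_{34}\\-w_{43}&c\end{pmatrix}^{-1}\begin{pmatrix}w_{3j}\\w_{4j}\end{pmatrix}.$$

Then

$$\tilde w_{12}-\tilde w_{21}=\frac{(w_{34}-w_{43})(w_{13}w_{24}-w_{14}w_{23})}{c^2-w_{34}w_{43}}\ne0 .$$

The sum $\tilde w_{12}+\tilde w_{21}$ is negative for large $c$ and tends to $+\infty$ at the lower limit. Choose $c$ where it vanishes. Then $\tilde w_{12}\tilde w_{21}<0$.

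Give player 1 the menu $\{\pm1\}$ with zero tariff. Give players 2, 3, 4 a large interval $[-L,L]$, with tariffs

$$(\tilde w_{22}+\epsilon)y_2^2/2,\qquad cy_3^2/2,\qquad cy_4^2/2 .$$

The matrix of their first-order conditions has negative off-diagonal entries and positive leading minors in the order $3,4,2$. It is therefore a nonsingular M-matrix, and their best-response map is a contraction in a weighted maximum norm. Given $y_1$, their equilibrium is unique, and it is interior for large $L$. At that equilibrium, player 1's marginal payoff is

$$y_1\big(\tilde w_{11}+\tilde w_{12}\tilde w_{21}/\epsilon\big).$$

For small $\epsilon>0$, player 1 always wants to switch. This contradicts Proposition 1. So $w_{34}=w_{43}$, and (5) holds on all four triples.

*Step 2: the old ratios are independent of $x_4$.* Choose $\mu_1,\mu_2,\mu_3$ independent of $x_1,x_2,x_3$. Multiply (7) for $(i,j,4)$ by $S_{k4}$, and sum over the cyclic shifts $(i,j,k)$ of $(1,2,3)$. The derivatives of $\mu_4$ cancel, leaving

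$$\sum_{\rm cyc}\mu_i\mu_k\,(\partial_4\log\rho_{ij})\,a_{ij}a_{k4}=0 .$$

The coefficients of the three products are independent of $x_1,x_2,x_3$. By (N2) they vanish.

*Step 3: the triple $(1,2,4)$ is rigid.* Freeze the other players, and orient the axes so that these three are substitutes. By Step 2, after scaling $u_1$ and $u_2$ by constants, there is an analytic $P(x_1,x_2,x_4)$ with $\partial_1P=F_1$ and $\partial_2P=F_2$.

Let $\Delta P$ and $\Delta u_4$ be the increments from $x_4$ to $x_4'$, as functions of $(x_1,x_2)$. Consider a balanced box. Since $\theta_4=0$, the function $\Delta u_4$ takes equal values at $(x_1',x_2)$ and $(x_1,x_2')$. So does $\Delta P$, since $\theta_1=\theta_2=0$ and $P$ returns to its value around the cycle.

The function $\Delta P$ is strictly decreasing in both variables, so a level curve joins these two points inside the box. By Rolle's theorem, the analytic function

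$$D=\det(\nabla\Delta P,\nabla\Delta u_4),\qquad\nabla=(\partial_1,\partial_2),$$

vanishes somewhere in the box. Suppose $D\not\equiv0$, and write $D=d_4^n\,\hat D$ with $\hat D$ not identically zero at $d_4=0$. Small balanced boxes at a point where $\hat D\neq0$ give a contradiction. Hence $D\equiv0$.

Put $v=(a_{41},a_{42})=\nabla F_4$. By (5), $\nabla\partial_4P=\lambda v$, where $\lambda$ is a constant multiple of $\rho_{14}$. Differentiating $D$ in $x_4$ and $x_4'$ gives

$$\big(\lambda(x_4')-\lambda(x_4)\big)\det\big(v(x_4),v(x_4')\big)=0 .$$

By (N1), the direction of $v$ varies with $x_4$, so $\lambda$ is independent of $x_4$. Since $v$ and $\lambda v$ are both gradients, $\det(\nabla\lambda,v)=0$ for every $x_4$. By (N1) again, $\nabla\lambda=0$. So $(1,2,4)$ is rigid.

Finally, Step 2 applied to $(1,2,4)$ shows that its ratios are independent of $x_3$. The remaining ratio is $\rho_{34}=\rho_{31}\rho_{14}$. ∎

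To finish, Lemma 6 or Lemma 7 gives a rigid frustrated triple $(1,2,3)$. By Lemma 8 its ratios are constant, and every other player $k$ lies in a rigid frustrated triple $(i,j,k)$ with $i,j\le3$. Apply Lemma 8 to that triple and any further player $l$. This shows that $\rho_{ik}$ is constant and that $\rho_{kl}=\rho_{ki}\rho_{il}$.

The constants $\mu_1=1$ and $\mu_k=\rho_{1k}$ therefore satisfy $\mu_ka_{kl}=\mu_la_{lk}$ locally, and everywhere by analyticity. The form $\sum\mu_kF_k\,dx_k$ is closed on a box, and its primitive is a weighted potential. ∎

## Appendix C: Proof of Theorem 3

*Sufficiency.* Cases (a) and (c) follow from [2] and [3]. For (b) we recall the argument of [7], [9]. Given menus and tariffs, the largest best response of player $k$ is a nonincreasing function of the finitely many possible values of $I_k$. A suitable tariff on the range of this function makes it the unique best response for the payoff $-x_kI_k$. The condition on the gains makes this bilinear game a weighted potential game. Any of its pure equilibria is an equilibrium of the original priced game.

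*Necessity.* We have $a_{ij}=q_ig_{ij}$, so $q_iq_j\ge0$ by Proposition 1. If (a) fails, all $q_k$ are negative on some open set. Lemma 5 then gives (5) for every triple, which is the condition on the gains in (b). If (b) also fails, $q_1$ takes both signs.

The zero set of the analytic function $\prod q_k$ has a locally finite stratification into manifolds. Strata of codimension at least two do not disconnect the domain. So near some point this zero set is a smooth hypersurface $\Sigma$ across which $q_1$, and hence every $q_k$, changes sign.

Since $q_k$ depends only on $(x_k,I_k)$, a nonzero normal covector $\nu$ of $\Sigma$ is a combination of $dx_k$ and $dI_k$, for every $k$. If some $\nu_j$ were zero, $\nu$ would be a multiple of $dx_k$ for every $k\ne j$. This is impossible for $K\ge3$. So all $\nu_j\ne0$, and $g_{kj}=r_k\nu_j$ for $j\ne k$.

Now freeze all players except $i$ and $j$ near this point. Then $a_{ij}$ changes sign across a curve that is parallel to neither axis. A small rectangle with exactly one corner across the curve violates the infinitesimal form of (3). The two-player game is therefore not supermodular.

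By Theorem 1, $\rho_{ij}$ is independent of $x_i$ and $x_j$. By (5), $\rho_{ij}=\rho_{ik}\rho_{kj}$ is also independent of every other $x_k$. As at the end of Appendix B, the game has a weighted potential, and (c) holds. ∎
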